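# The Price of Generalizing Everywhere: Exact Scaling Laws for Graph Foundation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph foundation model must classify nodes in graphs whose nodes, features and classes come in no meaningful order. Networks with these three symmetries have universality guarantees, but these leave a basic question open: *how many pretraining graphs, and how large a model, does Bayes-optimal zero-shot prediction require?* We answer it for graphs with binary features generated by arbitrary latent kernels, without smoothness or parametric assumptions. The answer depends on the Shannon capacities $\Gamma_N$ and $\Gamma_F$ of the entries belonging to one node and to one feature. A polynomial budget suffices when these capacities are logarithmic. In the superlogarithmic regime, worst-case accuracy jumps from chance to Bayes-optimal when both resources reach $\exp(\Gamma_N+\max\{\Gamma_N,\Gamma_F\})$, to first order in the exponent. For unrestricted graphs with $N$ nodes and $F$ features, this threshold is $4^{N+F}$. We also determine the whole minimax curve of the generative pretraining loss as the value of a combinatorial allocation problem. For graphs without features, a budget $m$ leaves an excess loss of $\frac12(N-\frac12\log_2 m)_+^2+o(N^2)$ bits. The lower bounds hold for every architecture, and triple-symmetric models trained by maximum likelihood attain them.

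## 1 Introduction

Graph datasets share no vocabulary. A feature column or a class index means one thing in one dataset and something else in the next. Following Zhao et al. (2025), Finkelshtein et al. (2025) turned this observation into a design principle for *graph foundation models* (GFMs). A node classifier should be equivariant to node and label permutations and invariant to feature permutations. They proved that networks with this *triple symmetry* are universal on multisets of a fixed size, outside an exclusion set. They also observed that zero-shot accuracy grows with the number of pretraining graphs, while noting that they had not established a formal scaling law.

Universality does not tell us whether such a model can be learned. Even after quotienting by the symmetries, there are at least $2^{N(N-1)/2+NF}/(N!\,F!)$ binary inputs. This raises the question studied here: *what does it cost to generalize across arbitrary graphs, features and labels?*

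The cost is governed by the missing vocabulary. An anonymous node or feature can be recognized only from its own entries, which act as its *name*. Each entry depends on two such objects, so what pretraining must learn is a table indexed by pairs of names. Longer names make this table larger, but they use up entries that could otherwise reveal its contents. We show that this trade-off determines the scaling law.

**Contributions.** Let $m$ be the smaller of the number of pretraining graphs and the number of bits in the model.

- **A sharp threshold for zero-shot accuracy.** We determine the exponent of the budget $m$ at which one learner becomes Bayes-optimal on every population. Below it, every learner is at chance on some population whose labels are almost perfectly predictable (Theorem 4.1).
- **An exact law for the pretraining loss.** We determine the minimax excess log-loss for all $m$, with an explicit finite-size error (Theorem 4.3). We give closed forms for graphs without features and for features without graphs (Proposition 4.4).
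- **An optimal recipe.** Both laws are attained by maximum likelihood over explicit triple-symmetric models (Section 5).

## 2 Background: Graphs, Populations, and Capacity

**Graphs and cells.** A labeled graph consists of a symmetric adjacency matrix $\mathbf A\in\{0,1\}^{N\times N}$ with zero diagonal, features $\mathbf X\in\{0,1\}^{N\times F}$, and labels $\mathbf y\in[C]^N$, where $2\le C\le N$. Nodes and features are called *entities*. They form a set $\mathcal V$ of size $n=N+F$. A *cell* $\alpha=vw$ is an unordered pair of distinct nodes, or a node–feature pair. We write $\mathcal E$ for the set of cells and $D=(D_\alpha)_{\alpha\in\mathcal E}$ for the entries of $(\mathbf A,\mathbf X)$. Logarithms are natural, and $c$ denotes a sufficiently large absolute constant that may change between occurrences.

**Populations.** Fix closed intervals $I_A,I_X\subseteq[0,1]$. A *population* $W$ consists of arbitrary measurable maps
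$$W_A:[0,1]^2\to I_A\ \text{(symmetric)},\qquad W_X:[0,1]^2\to I_X,\qquad W_Y:[0,1]\to\{\text{distributions on }[C]\}.$$
To sample a graph, give each entity $v$ an independent uniform *meaning* $z_v\in[0,1]$. Then draw, independently,
$$A_{uv}\sim\mathrm{Ber}(W_A(z_u,z_v)),\qquad X_{uf}\sim\mathrm{Ber}(W_X(z_u,z_f)),\qquad y_u\sim W_Y(z_u).$$
Finally, rename the classes by a uniformly random permutation. The meanings are never observed and are drawn afresh for each graph.

The resulting law $P_W$ is $(S_N\times S_F\times S_C)$-invariant. Before the renaming, this is the Aldous–Hoover form of an ergodic exchangeable array (Aldous, 1981; Kallenberg, 2005). Taking $I_A=I_X=[0,1]$ leaves the kernels unrestricted, and shorter intervals model sparse or noisy data.

**Learners.** A *$(k,B)$-learner* fixes a list of at most $2^B$ models, such as an architecture with $B$ bits of weights. It selects one using $k$ independent, fully labeled graphs from $P_W$ and private randomness. Its *budget* is $m=\min\{k,B\}\ge1$, where one of $k$ and $B$ may be infinite.

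**Two objectives.** In *label inpainting*, the model receives a new graph with the labels of a fixed set $O\subsetneq[N]$ and predicts the label of a node outside $O$. The *Bayes accuracy* is the best accuracy attainable when $W$ is known. In *generative pretraining*, the model is a distribution $\hat P$ on labeled graphs, and the minimax excess log-loss is
$$\mathcal L(k,B)=\inf_{(k,B)\text{-learners}}\ \sup_W\ \mathbb E\,\mathrm{KL}(P_W\|\hat P).$$

**Capacity.** Let $\mathrm{kl}$ be the divergence between Bernoulli laws. Given an interval $[a,b]$, let $q\in[a,b]$ be the unique point with $\mathrm{kl}(a\|q)=\mathrm{kl}(b\|q)$, and let $\kappa\le\log2$ be the common value. This is the Shannon capacity of one entry. We write $\kappa_A,\kappa_X$ for the capacities of $I_A,I_X$, setting $\kappa_X=0$ if $F=0$. We write $q_\alpha,\kappa_\alpha$ for the values at a cell. The *node capacity*, *feature capacity* and *total capacity* are
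$$\Gamma_N=\kappa_AN+\kappa_XF,\qquad \Gamma_F=\kappa_XN,\qquad \Gamma=\sum_{\alpha\in\mathcal E}\kappa_\alpha .$$
For an entity $v$, $\Gamma_v$ means $\Gamma_N$ or $\Gamma_F$ according to its type.

## 3 Related Work

**Universality and generalization.** The closest work is Finkelshtein et al. (2025), from which we take the symmetry criterion and the inpainting task. Tichelman et al. (2026) show that a sufficiently large random-walk model approximates the Bayes predictor on bounded connected graphs. Yao et al. (2026) study universality across dimensions. These are approximation results. Levie (2023) bounds the generalization error of Lipschitz message-passing networks. Our benchmark is the Bayes predictor itself, with no regularity imposed.

**Scaling laws in graph learning.** Bechler-Speicher et al. (2026) and Kothapalli et al. (2026) fit empirical scaling laws for graph and relational models. Tahmasebi and Weber (2026) prove dimension-free rates for invariant regression under source conditions on the target. We know of no earlier matching bounds over all latent-kernel populations.

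**Graphons and mixtures.** Graphon estimation recovers a kernel from one graph, in squared error or cut distance (Gao et al., 2015; Klopp and Verzelen, 2019). We instead learn the law of an entire new graph from many graphs. Rosset et al. (2018) bound the number of latent values needed to represent a network model exactly. Channel capacity has been used to study the hardness of learning mixtures (Goldfeld et al., 2020; Romanov et al., 2022). A mixture has one latent variable per sample, whereas here each entry is shared by two. This sharing produces the allocation problem of Section 4.2.

## 4 Scaling Laws for Populations With Triple-Symmetries

### 4.1 A Sharp Threshold for Zero-Shot Accuracy

Define
$$R^*=\Gamma_N+\max\{\Gamma_N,\Gamma_F\},\qquad \gamma=\min\{\kappa_AN,\ \kappa_XN,\ \kappa_XF\},$$
with $\gamma=\kappa_AN$ when $F=0$.

**Theorem 4.1.** *Fix $0<\varepsilon\le1$.*

*(a) If $\log m\ge(1+\varepsilon)R^*+c\,\varepsilon^{-1}\log n$, there is a $(k,B)$-learner with triple-symmetric predictors whose expected accuracy is within $c/n$ of the Bayes accuracy, for every population and every $O$.*

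*(b) Consider a sequence of problems with $\gamma/\log n\to\infty$ and $|O|/C\to\infty$. If $\log m\le(1-\varepsilon)R^*$, then for every $(k,B)$-learner there is a population on which the Bayes accuracy is $1-o(1)$ and the learner's expected accuracy is at most $1/C+o(1)$.*

Part (b) allows unlimited computation and unlimited synthetic data. It applies even with two classes and all labels but one visible. Since only $\min\{k,B\}$ matters, neither resource can substitute for the other.

### 4.2 An Exact Law for the Pretraining Loss

Below the threshold, the loss is described by dividing the capacity of each cell between names and a remainder that the learner cannot reach.

**Definition 4.2 (Names and secrets).** An *allocation* splits each cell $\alpha=vw$ into nonnegative parts
$$\kappa_\alpha=s_{\alpha,v}+s_{\alpha,w}+\sigma_\alpha .$$
The *name length* of $v$ is $p_v=\sum_{\alpha\ni v}s_{\alpha,v}$, and $\sigma_\alpha$ is the *secret* of the cell. The allocation is *$R$-admissible* if $p_v+p_w\ge R$ whenever $\sigma_{vw}>0$. Let
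$$\Phi(R)=\max_{R\text{-admissible allocations}}\ \sum_\alpha\sigma_\alpha .$$

**Theorem 4.3.** *For all sizes, intervals and budgets,*
$$\big|\mathcal L(k,B)-\Phi(\log m)\big|\le c\,\Delta,\qquad \Delta=\sqrt{\Gamma\,n\log n}+n\log n .$$
*The upper bound is attained by triple-symmetric models.*

Since $\Phi(0)=\Gamma$, the error is negligible on the scale of the curve whenever $\Gamma\gg n\log n$.

**Proposition 4.4.** *Let $R\ge0$.*

*(i) Graphs without features. If $F=0$ and $\kappa_A>0$, then*
$$\Phi(R)=\frac{\kappa_A}{2}\Big(N-\frac{R}{2\kappa_A}\Big)_+^2+O(\kappa_AN).$$

*(ii) Features without graphs. If $\kappa_A=0$ and $\kappa_X>0$, then*
$$\Phi(R)=\kappa_X\max_{x,y\ge0,\ x+y=R/\kappa_X}(N-x)_+(F-y)_++O(\kappa_Xn).$$

*(iii) If $\kappa_A>0$, then $\Phi(R)>0$ for $R\le R^*-3$, and $\Phi(R)=0$ for $R\ge R^*$.*

Thus accuracy jumps where the loss curve reaches zero.

**Relations to the literature.** The proofs use random coding, soft covering (Wyner, 1975a; Han and Verdú, 1993) and one-shot channel simulation (Harsha et al., 2010; Li and El Gamal, 2018). The way we hide labels follows the wiretap channel (Wyner, 1975b; Hayashi, 2006), and one step adapts a union bound familiar from graph alignment (Cullina and Kiyavash, 2016). The main new step is to show that the indices produced by channel simulation yield an admissible allocation, and that every admissible allocation yields a hard population.

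## 5 A Recipe for Optimal Pretraining

**Table models.** In a table model, each entity $v$ independently draws a *rank* $u_v$. Each cell $vw$ has its own table, from which it reads its probability at position $(u_v,u_w)$. We use two families.

- In a *flat model*, $u_v$ is uniform on $[G_v]$. Each node also reads its label distribution from a table indexed by its rank.
- In a *Zipf model of level $R\ge0$*, $u_v=\infty$ with probability $1/2$. Otherwise $u_v=i\le \mathrm e^R$ with probability proportional to $1/i$. A cell reads its table only if $u_vu_w\le\mathrm e^R$, and otherwise uses $q_{vw}$. Labels are independent and uniform.

A Zipf table has at most $\mathrm e^R(1+R)$ entries. It pairs rare meanings only with common ones, and so accommodates every division of $R$ between two names.

**How to store the tables?** Put $g=n^8$. We round a probability vector $(w_1,\dots,w_r)$ to the vector proportional to $\lfloor gw_i\rfloor+1$. This lowers each coordinate by a factor of at most $1+r/g$. We apply it to label distributions, and to cell probabilities viewed as mixtures of the two endpoints of their interval. The probability of any graph drops by a factor of at most $1+cn^{-6}$, and each stored number takes $c\log n$ bits.

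**How to impose the symmetries?** Let $Q$ be the law with independent cells of probabilities $q_\alpha$ and independent uniform labels. If $P_S$ is the model with tables $S$, set
$$\bar P_S=(1-n^{-4})\,\mathrm{Sym}(P_S)+n^{-4}Q,$$
where Sym averages over $S_N\times S_F\times S_C$. The conditional label distributions of $\bar P_S$ are node- and label-equivariant and feature-invariant. We predict the most likely label, breaking ties uniformly.

**How to train?** Select $\bar P_S$ by maximum likelihood on the pretraining graphs.

## 6 Implications for Pretraining

**Q1: When is a GFM affordable?** The interval $[0,1]$ has capacity $\log2$. The interval $[0,b]$ has capacity $(1+o(1))b/\mathrm e$ as $b\to0$, by equation (1) below. Theorem 4.1 therefore gives the following budgets.

| Edge and feature probabilities | Regime | Budget for Bayes accuracy |
|---|---|---|
| unrestricted | $N,F\gg\log n$ | $4^{(1+o(1))(N+F)}$, sharp |
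| at most $d/N$ and $s/F$ | $F=N$ and $\log N\ll d,s\ll N$ | $\exp\big((2/\mathrm e+o(1))(d+s)\big)$, sharp |
| at most $d/N$ and $s/F$ | $F=N$ and $d,s=O(\log N)$ | $N^{O(1)}$ suffices |

The exponent is set by the information in one row or column, however large the graph is.

**Q2: Does a small pretraining loss certify zero-shot accuracy?** Not on the scale of the loss curve. Consider unrestricted graphs without features at $\log m=(1-\varepsilon)R^*$. The minimax excess loss has fallen to a fraction $\varepsilon^2+o(1)$ of its initial value, while worst-case accuracy is still at chance.

**Q3: Can one model serve several tasks, sizes and domains?** Yes. Theorem 4.1(a) is proved by learning the whole joint law in total variation. It therefore covers every bounded-loss task defined on the sampled graph, including link prediction. By marginalization, it covers all smaller $N$ and $F$. For a mixture of $r$ populations it holds with $m/r$ in place of $m$. To see this, round the mixture weights to multiples of $1/(rn^4)$ and use a uniform mixture of $rn^4$ flat models.

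## 7 Conclusion

We determined how data and model size limit a GFM when nothing is assumed about its latent kernels beyond their ranges. The pretraining loss follows the curve $\Phi$, and zero-shot accuracy has a sharp threshold at the end of that curve.

The laws are worst-case and statistical. The hard populations are constructed for the purpose, and a particular population may be much easier. Our optimal models are not computationally efficient, and we do not show that message passing can implement them. Efficient models for the logarithmic-capacity regime, and an extension to real-valued features, are natural next steps.

## References

- D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.
- M. Bechler-Speicher et al. Billion-scale graph foundation models. arXiv:2602.04768, 2026.
- D. Cullina and N. Kiyavash. Improved achievability and converse bounds for Erdős–Rényi graph matching. *SIGMETRICS*, 2016.
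- B. Finkelshtein, İ. İ. Ceylan, M. Bronstein and R. Levie. Equivariance everywhere all at once: A recipe for graph foundation models. arXiv:2506.14291, 2025.
- C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.
- Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
- O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
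- O. Klopp and N. Verzelen. Optimal graphon estimation in cut distance. *Probab. Theory Related Fields*, 2019.
- V. Kothapalli et al. PluRel: Synthetic data unlocks scaling laws for relational foundation models. arXiv:2602.04029, 2026.
- R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- E. Romanov, T. Bendory and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT*, 2022.
- D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*, 2018.
- B. Tahmasebi and M. Weber. Dimension-free scaling laws for size generalization: An exponential separation. arXiv:2610.19279, 2026.
- L. Tichelman, X. Huang, J. Kim and İ. İ. Ceylan. To learn is to wander: Learning across graphs and tasks with random walks. arXiv:2610.06694, 2026.
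- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975a.
- A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975b.
- S. Yao, E. Levin and M. Díaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.
- J. Zhao et al. Fully-inductive node classification on arbitrary graphs. *ICLR*, 2025.

## A Supporting Lemmas

Write $K_t=\mathrm{Ber}(t)$ and $Q_\alpha=K_{q_\alpha}$. If cell $\alpha$ is drawn with probability $t$, put
$$\ell_\alpha=\log\frac{K_t(D_\alpha)}{Q_\alpha(D_\alpha)}.$$
Its mean is $\mathrm{kl}(t\|q_\alpha)$. By convexity this is at most $\kappa_\alpha$, with equality at the endpoints of the interval.

A *random entry* is an endpoint of the interval, chosen at random so that its mean is $q_\alpha$. A cell whose probability is a random entry has law $Q_\alpha$, and its mutual information with that entry is $\kappa_\alpha$. We write $\mathrm{BC}(K,K')=\sum_x\sqrt{K(x)K'(x)}$, and also use $Q$ for the marginals of $Q$.

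### A.1 Concentration and Random Codes

**Lemma A.1.** *For $t$ in the interval of $\alpha$ and $|s|\le1/2$,*
$$K_t\le\mathrm e\,Q_\alpha,\qquad \mathbb E\,\mathrm e^{s\ell_\alpha}\le\exp\big((s+cs^2)\,\mathrm{kl}(t\|q_\alpha)\big),\qquad 1-\mathrm{BC}(K_t,Q_\alpha)\ge\mathrm{kl}(t\|q_\alpha)/c .$$

*Proof.* The case $a=b$ is trivial. Otherwise, the equation defining $q$ reads
$$\operatorname{logit}q=\frac1{b-a}\int_a^b\operatorname{logit}x\,dx. \tag{1}$$
The right side is at least the average over $[0,b]$. Since $\operatorname{logit}x$ is a convex function of $\log x$, Jensen's inequality bounds that average below by $\operatorname{logit}(b/\mathrm e)$. Hence $q\ge b/\mathrm e$. By symmetry, $1-q\ge(1-a)/\mathrm e$, which gives the first claim.

Let $\psi(w)=w\log w-w+1$. On $(0,\mathrm e]$,
$$w(\log w)^2\,\mathrm e^{|\log w|/2}\le c\,\psi(w),\qquad \psi(w)\le c\,(\sqrt w-1)^2 .$$
Indeed, all these functions are bounded and vanish quadratically at $1$, and the right sides have no other zero on $[0,\mathrm e]$. Taylor's theorem now gives $w^{1+s}\le w+sw\log w+cs^2\psi(w)$. Take $w=K_t/Q_\alpha$ and integrate against $Q_\alpha$ to obtain the other two claims. ∎

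**Lemma A.2.** *Suppose the cells are independent given their probabilities. For a fixed family $\mathcal H$ of subsets of $\mathcal E$ with $\log|\mathcal H|=O(n\log n)$,*
$$\mathbb E\max_{H\in\mathcal H}\sum_{\alpha\in H}(\ell_\alpha-\kappa_\alpha)\le c\Delta .$$

*Proof.* For $0<s\le1/2$, Jensen's inequality and Lemma A.1 bound the left side by $s^{-1}\log|\mathcal H|+cs\Gamma$. Take $s=\min\{1/2,\sqrt{n\log n/\Gamma}\}$. ∎

**Lemma A.3 (Soft covering).** *Let $K,K_1,\dots,K_G$ be i.i.d. random laws with densities relative to $Q$, and let $Z\sim K$. For every real $t$,*
$$\mathbb E\Big\|\frac1G\sum_iK_i-\mathbb EK\Big\|_1\le2\Pr\Big(\log\frac{K(Z)}{Q(Z)}>t\Big)+\sqrt{\mathrm e^t/G}.$$

*Proof.* Split the density $w=K/Q$ according to whether it exceeds $\mathrm e^t$. The triangle inequality bounds the contribution of the large part by the first term. The small part has second moment at most $\mathrm e^t$, so Cauchy–Schwarz and independence give the second term. ∎

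**Lemma A.4 (Random codes).** *Take a set of cells of total capacity $\Lambda$, and $G$ codewords consisting of independent random entries. Draw the cells from a uniformly chosen codeword.*

*(i) If $\log G\le(1-\eta)\Lambda$ with $0<\eta<1$, its index can be decoded with error probability at most $2\mathrm e^{-\eta^2\Lambda/c}$.*

*(ii) If $\log G\ge2\Lambda$, the law of the cells given the codebook has expected $L^1$ distance at most $3\mathrm e^{-\Lambda/c}$ from $Q$.*

*Proof.* (i) Accept a codeword if its log-likelihood ratio against $Q$ exceeds $(1-\eta/2)\Lambda$. By Lemma A.1 and Chernoff's bound, the true codeword fails with probability at most $\mathrm e^{-\eta^2\Lambda/c}$. A wrong codeword has a likelihood ratio of mean one. By Markov's inequality, some wrong codeword passes with probability at most $\mathrm e^{-\eta\Lambda/2}$.

(ii) Apply Lemma A.3 with $t=3\Lambda/2$, and Chernoff's bound. ∎

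### A.2 Learning and Simulation

The first inequality below is a standard Shearer-type bound.

**Lemma A.5.** *Let $W=(W_0,W_1,\dots,W_J)$ have independent coordinates, and let $z$ be independent of $(W,M)$. Suppose that $S(z)\subseteq[J]$ contains each index with probability at most $\rho$. Then*
$$I(M;W_{S(z)}\mid W_0,z)\le\rho\,I(M;W).$$
*If $W$ is a random population and $M$ is the output of a $(k,B)$-learner, then $I(M;W)\le mn^2$.*

*Proof.* Fix a set $S$. Independence and the chain rule give
$$I(M;W_S\mid W_0)\le\sum_{i\in S}I(M;W_i\mid W_0,\dots,W_{i-1}).$$
Average over $z$ and apply the chain rule again. For the second claim, $M$ has entropy at most $B\log2$, and each training graph has entropy at most $|\mathcal E|\log2+N\log C\le n^2$. ∎

**Lemma A.6.** *Let $m\ge n^8$, and suppose that the tables take at most $m/n^8$ bits. Then maximum likelihood is a $(k,B)$-learner, and*
$$\mathbb E\,\mathrm{KL}(P_W\|\hat P)\le\min_S\mathrm{KL}(P_W\|\bar P_S)+c/n^2 .$$

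*Proof.* By Lemma A.1, every population law and every table model is at most $\mathrm e^{|\mathcal E|}C^NQ\le\mathrm e^{n^2}Q$. Thus $\log(\bar P_S/Q)\in[-4\log n,n^2]$. Use $m$ training graphs. By Hoeffding's maximal inequality, the expected largest deviation of the empirical losses from their means is at most $cn^2\sqrt{(m/n^8+1)/m}\le c/n^2$. ∎

**Lemma A.7 (Li and El Gamal, 2018, Definition 1 and Appendix A).** *Let $\nu\ll\mu$ be laws on $[0,1]$. Let $\bar z_1,\bar z_2,\dots$ be i.i.d. from $\mu$, and let $t_1<t_2<\cdots$ be an independent unit-rate Poisson process. If $U$ minimizes $t_i\big/\frac{d\nu}{d\mu}(\bar z_i)$, then*
$$\bar z_U\sim\nu\qquad\text{and}\qquad\mathbb E\log U\le\mathrm{KL}(\nu\|\mu)+2 .$$

## B Proof of Theorem 4.1

**Proof strategy.** For (a), we replace each entity's distribution of meanings by a finite random sample. For (b), we encrypt the labels with random keys. The keys can be read from the graph only through a table indexed by two long names. The Bayes predictor knows this table, and the learner does not.

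### B.1 The Upper Bound

**(1) Replacing one entity.** Fix an entity $v$ and the meanings of all other entities. The meaning of $v$ affects only its cells and, if $v$ is a node, its label. The label contributes at most $\log C\le\log n$ to the log-likelihood ratio of these variables against $Q$. By Lemma A.1 with $s=\varepsilon/c$, the ratio exceeds
$$t_v=(1+\varepsilon)\Gamma_v+c\,\varepsilon^{-1}\log n$$
with probability at most $n^{-5}$.

Sample $G_v=\lceil n^{10}\mathrm e^{t_v}\rceil$ independent meanings, and let $v$ choose uniformly among them. By Lemma A.3, this changes the conditional law of the graph by at most $3n^{-5}$ in expected $L^1$ distance.

**(2) Replacing all entities.** Do this for one entity after another, using independent samples. The bound in (1) is uniform in the other meanings, so the total expected error is at most $3n^{-4}$. Fix samples that attain it, and round the resulting tables. Since Sym contracts $L^1$ distance, we obtain a flat model with
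$$\|P_W-\bar P_S\|_1\le cn^{-4}.$$
Its tables take at most $cn^2\log n\cdot\max_{vw\in\mathcal E}G_vG_w\le n^{c/\varepsilon}\mathrm e^{(1+\varepsilon)R^*}$ bits. This is at most $m/n^8$ when the constant in the theorem is large enough.

**(3) Learning the tables.** We have $P_W/\bar P_S\le n^4\mathrm e^{n^2}$ and $\psi(w)\le|w-1|\max\{1,\log w\}$. Hence $\mathrm{KL}(P_W\|\bar P_S)\le c/n^2$. Lemma A.6 and Pinsker's inequality give $\mathbb E\|P_W-\hat P\|_1\le c/n$. Under $P_W$, the Bayes rule of $\hat P$ loses at most $\|P_W-\hat P\|_1$ in accuracy. ∎

### B.2 The Lower Bound

Put $\delta=1/\lceil10/\varepsilon\rceil$ and $J=n^4/\delta$. We construct a random population with finitely many meanings, which can be encoded as subintervals of $[0,1]$.

**(1) The meanings.** Every entity has a uniform *tag* in $[J]$, which determines its role. A fraction $\delta$ of the node tags belong to *holders*. If $\Gamma_N\ge\Gamma_F$, a further fraction $\delta$ of the node tags belong to *anchors*. Otherwise, a fraction $\delta$ of the feature tags belong to anchors. All remaining entities are *plain*. The capacities of a holder and an anchor therefore sum to $R^*$.

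A meaning also contains the following independent uniform variables:

- for a holder or anchor $v$, a *name* with $\lceil\mathrm e^{(1-5\delta)\Gamma_v}\rceil$ possible values;
- for a holder, a *key* with $\lceil\mathrm e^{\delta\gamma/4}\rceil$ possible values;
- for a node, its label.

**(2) The kernels.** First draw a *layout*. Each unordered pair of distinct node tags is independently marked "tag" with probability $\delta$, "label" with probability $\delta\gamma/(8\kappa_AN)\le\delta/8$, and "free" otherwise. Pairs marked "label" receive a uniformly random orientation. Each pair of a node tag and a feature tag is independently marked "tag" with probability $\delta$, and "free" otherwise.

There are four tables of independent random entries. Every entry is indexed by the two tags and by the additional data shown below.

| Type | Cells of this type | Additional index |
|---|---|---|
| tag | marked "tag" | none |
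| name | free, joining a holder or anchor to a plain entity | the name |
| key | free, joining a holder to an anchor | both names and the key |
| label | marked "label" and oriented out of a holder | that holder's key and the other node's label |

All other cells have probability $q_\alpha$.

With probability $1-o(1)$, the node tags are distinct and the feature tags are distinct. Distinct cells then read distinct entries. Since $\gamma\gg\log n$, Chernoff bounds for the roles and then for the layout show that the following capacity bounds hold simultaneously with probability $1-o(1)$:

- the name cells of each holder or anchor $v$ total at least $(1-4.5\delta)\Gamma_v$;
- the key cells of each holder total at least $\delta\gamma/2$;
- the label cells entering each node total at least $\delta^2\gamma/32$;
- the label cells leaving each holder total between $\delta\gamma/32$ and $\delta\gamma/8$.

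**(3) Knowing $W$, one can recover the tags.** Fix an injective assignment $\tau$ of node tags. Condition on the layout and the tag table, and average over the other tables. The adjacency cells are then independent with laws $\nu_{\tau(\alpha)}$. Here $\nu_{jj'}$ is $K_t$ if the pair $jj'$ is marked "tag" and has entry $t$, and is $Q_\alpha$ otherwise. These random laws are i.i.d. over tag pairs. By Lemma A.1, two independent copies satisfy
$$\mathbb E\,\mathrm{BC}(\nu,\nu')\le\mathrm e^{-\delta\kappa_A/c}.$$

Decode by maximum likelihood over injective assignments. A competitor $\tau'$ is at least as likely as $\tau$ with probability at most $\mathbb E\prod_\alpha\mathrm{BC}(\nu_{\tau(\alpha)},\nu_{\tau'(\alpha)})$.

Suppose that $\tau'$ differs from $\tau$ at $s$ nodes. At least $s(N-1)/2$ adjacency cells touch these nodes, and at most $s/2$ of them keep their unordered tag pair. For the remaining cells, the pairs $\{\tau(\alpha),\tau'(\alpha)\}$ form a multigraph of maximum degree two. A third of them can therefore be chosen disjoint, and the corresponding factors are independent. All other factors are at most one. The error probability is thus at most
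$$\sum_{s\ge1}(NJ)^s\,\mathrm e^{-\delta\kappa_As(N-2)/c}=o(1).$$
Given the node tags, the same bound applied to each column recovers the feature tags, with error probability at most $FJ\mathrm e^{-\delta\kappa_XN/c}=o(1)$.

**(4) Knowing $W$, one can recover the labels.** Apply Lemma A.4(i) in three rounds. Decode each name from its name cells, then each key from its key cells, then each label from its incoming label cells. In each round, the other indices of the relevant entries are already known, and the possible values index independent random codewords.

By (2), each of these at most $3n$ decodings fails with probability $\mathrm e^{-\Omega_\delta(\gamma)}$. Hence all labels, as they were before the classes were renamed, are recovered with probability $1-o(1)$. Since $|O|/C\to\infty$, the target shares its class with a visible node with probability $1-o(1)$. Copying that node's label shows that the Bayes accuracy, averaged over $W$, is $1-o(1)$.

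**(5) To the learner, the key cells are noise.** Let $M$ be the trained model and $z$ the meanings in the test graph. Let $W_0$ consist of the layout and all tables except the key table. Let $\theta$ be the entries of the key table that the test graph reads. Each entry specifies two names, so it is read with probability at most $n^2\mathrm e^{-(1-5\delta)R^*}$. Lemma A.5 gives
$$I(M;\theta\mid W_0,z)\le n^4m\,\mathrm e^{-(1-5\delta)R^*}\le n^4\mathrm e^{-\varepsilon R^*/2}=o(1).$$
When the tags are distinct, $\theta$ consists of independent random entries given $(W_0,z)$. By Pinsker's inequality, we may therefore replace the key cells by fresh samples from $Q$. This changes the joint law of $(M,W_0,z,D)$ by $o(1)$ in total variation.

**(6) The label cells are noise as well.** After this replacement, the keys affect only the label cells. Condition on $M$, $W_0$, and all tags, names and labels. The keys remain independent and uniform. Each holder's key selects a codeword for its outgoing label cells, and its length is at least twice their capacity.

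By Lemma A.4(ii), replacing all label cells by fresh samples from $Q$ changes the joint law of $(M,D,\mathbf y)$ by at most $3n\mathrm e^{-\delta\gamma/c}+o(1)=o(1)$. In the resulting experiment the labels are i.i.d. uniform and independent of $(M,D)$. The learner's accuracy, averaged over $W$, is therefore at most $1/C+o(1)$.

**(7) Choosing one population.** By (4) and Markov's inequality, the Bayes accuracy is $1-o(1)$ on a set of populations of probability $1-o(1)$. By (6), some population in this set gives the learner accuracy at most $1/C+o(1)$. ∎

## C Proof of Theorem 4.3

**Proof strategy.** For the upper bound, we simulate the meanings by choosing indices in random lists. The logarithms of these indices act as name lengths, and a minimum cut selects the indices that the model should use. For the lower bound, we build a random population from an optimal allocation.

We write $\kappa(H)=\sum_{\alpha\in H}\kappa_\alpha$ and $p(L)=\sum_{v\in L}p_v$. We write $H[L]$ for the cells of $H$ with both entities in $L$.

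### C.1 Two Properties of Allocations

**Lemma C.1.** *Let $R,t\ge0$.*

*(i) $\Phi(R)\le\Phi(R+t)+nt$.*

*(ii) Given any $p\in[0,\infty)^{\mathcal V}$, put $\mathcal E_0=\{vw\in\mathcal E:p_v+p_w\le R\}$. There is a set $L\subseteq\{v:p_v\le R\}$ with*
$$\kappa\big(\mathcal E\setminus\mathcal E_0[L]\big)-p(\mathcal V\setminus L)\le\Phi(R).$$

*Proof.* (i) Start from an optimal allocation. Let each entity in turn move $t$ from the secrets of its cells into its name, or everything available if that is less. If a cell still has a secret, both of its entities received $t$. The result is $(R+t)$-admissible and loses at most $nt$.

(ii) Form a flow network. The source feeds each $\alpha\in\mathcal E_0$ with capacity $\kappa_\alpha$. Each cell feeds its two entities with infinite capacity. Each entity $v$ feeds the sink with capacity $p_v$. By the max-flow min-cut theorem, the maximum flow has value
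$$f=\min_L\big[p(L)+\kappa(\mathcal E_0\setminus\mathcal E_0[L])\big].$$
Fix a minimizer $L$. It contains no entity with $p_v>R$, because such an entity lies in no cell of $\mathcal E_0$.

Allocate the cells of $\mathcal E_0$ according to a maximum flow, and give any unused capacity to either of their entities. Declare all other cells entirely secret. Then let each entity take from the secrets of its cells until its name length is at least $p_v$ or nothing is left.

A cell that keeps a secret lies outside $\mathcal E_0$, and both of its entities have reached their targets. The allocation is therefore $R$-admissible. At most $p(\mathcal V)-f$ was taken, so its total secret is at least
$$\kappa(\mathcal E\setminus\mathcal E_0)-p(\mathcal V)+f=\kappa(\mathcal E\setminus\mathcal E_0[L])-p(\mathcal V\setminus L).\qquad∎$$

### C.2 The Upper Bound

Fix a population and $0\le R\le2n$. In steps (1)–(3), $P$ and $P_S$ denote laws of the cells alone.

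**(1) Simulating the meanings.** Draw $D\sim P$. Independently, give each entity $v$ a list $\bar z_{v,1},\bar z_{v,2},\dots$ of uniform meanings and a Poisson process. Order the entities. For each in turn, apply Lemma A.7 to the conditional law of $z_v$ given $D$ and the earlier meanings. Let $U_v$ be the selected index, and set $z_v=\bar z_{v,U_v}$.

By construction, $(D,z)$ has the joint law prescribed by the population. Put $p_v=\log U_v$. The meanings are independent, so the chain rule gives
$$\mathbb E\,p(\mathcal V)\le\sum_vI(z_v;D,z_{<v})+2n=I(z;D)+2n. \tag{2}$$

**(2) Building a Zipf model.** For $ij\le\mathrm e^R$, let entry $(i,j)$ of the table of $vw$ be the rounded value of the kernel at $(\bar z_{v,i},\bar z_{w,j})$. The tables $S$ depend only on the lists, so they are independent of $D$. Hence
$$\mathbb E_S\,\mathrm{KL}(P\|P_S)=\mathbb E\log\frac{P(D\mid z)}{P_S(D)}-I(z;D). \tag{3}$$

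**(3) Bounding its loss.** Apply Lemma C.1(ii) to the random vector $p$, and put $H=\mathcal E\setminus\mathcal E_0[L]$. Consider the rank vector that equals $U_v$ on $L$ and $\infty$ elsewhere. The Zipf model gives it probability at least $(2+2R)^{-n}\mathrm e^{-p(L)}$. Under these ranks, the cells of $\mathcal E_0[L]$ use their true probabilities up to rounding, and the cells of $H$ use $q_\alpha$. Therefore
$$\log\frac{P(D\mid z)}{P_S(D)}\le p(L)+\sum_{\alpha\in H}\ell_\alpha+cn\log n .$$
Combining this with (2) and (3) gives
$$\mathbb E_S\,\mathrm{KL}(P\|P_S)\le\mathbb E\big[\kappa(H)-p(\mathcal V\setminus L)\big]+\mathbb E\sum_{\alpha\in H}(\ell_\alpha-\kappa_\alpha)+cn\log n .$$

The first term is at most $\Phi(R)$ by the choice of $L$. The set $H$ is determined by $L$ and the relative order of the $2n$ numbers $p_v$ and $R-p_v$. It thus belongs to a fixed family of at most $2^n(2n)^{2n}$ sets, and Lemma A.2 bounds the second term by $c\Delta$. So some tables satisfy $\mathrm{KL}(P\|P_S)\le\Phi(R)+c\Delta$.

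**(4) Learning the tables.** Modeling the labels as uniform adds at most $N\log C$ to the divergence. Symmetrizing does not increase it, since $P_W$ is invariant. Mixing with $Q$ adds $O(1)$.

The tables take at most $n^c\mathrm e^R$ bits. Choose $R=\min\{2n,\log m-c\log n\}$, with $c$ large enough for Lemma A.6 to apply. That lemma, Lemma C.1(i) and the identity $\Phi(2n)=0$ give
$$\mathcal L(k,B)\le\Phi(\log m)+c\Delta .$$
If this choice of $R$ is negative, output $Q$ instead. By convexity its loss is at most $\Gamma+N\log C$, and in this case $\Gamma=\Phi(0)\le\Phi(\log m)+cn\log n$. ∎

### C.3 The Lower Bound

**(1) The population.** Fix an optimal allocation for $R=\log m$, with name lengths $p$. Then $p(\mathcal V)=\Gamma-\Phi(R)$. The meaning of an entity $v$ is a triple $z_v=(r_v,j_v,i_v)$:

- the *role* $r_v$ is uniform among the entities of the same type as $v$;
- the *tag* $j_v$ is uniform on $[n^4]$;
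- the *name* $i_v$ is uniform on $[\lceil\exp(p_{r_v})\rceil]$.

The kernels consist of independent random entries, one for each pair of meanings, with unordered pairs for $W_A$. Labels are uniform and independent of everything else. Except with probability $n^{-2}$, the tags are distinct within each type, and then distinct cells read distinct entries.

Call an entry *far* if its roles satisfy $p_r+p_{r'}\ge R$, and *near* otherwise. Use the same words for the cells that read them. Let $W_0$ be the near entries, and let $\tau$ record all roles and tags of the test graph.

The trained model $M$ and the test cells $D$ are conditionally independent given $W$. The learner's excess loss, averaged over $W$, is therefore at least
$$I(W;D\mid M)=I(W;D)-I(M;D)\ge I(W;D)-I(M;D\mid W_0,\tau)-I(W_0,\tau;D). \tag{4}$$
We bound the three terms in turn.

**(2) The population is informative.** Given meanings with distinct tags, the mutual information between $W$ and $D$ is $\Gamma$. Hence
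$$I(W;D)\ge I(W;D\mid z)-H(z)\ge(1-n^{-2})\Gamma-p(\mathcal V)-cn\log n\ge\Phi(R)-cn\log n .$$

**(3) The far entries are not learned.** A far entry is read with probability at most $n^2\cdot n^{-8}\mathrm e^{-R}$. Let $\theta$ be the far entries that are read. Since $z$ is independent of $(M,W)$, data processing and Lemma A.5 give
$$I(M;D\mid W_0,\tau)\le I(M;\theta\mid W_0,z)\le1 .$$

**(4) The near entries reveal little.** We have $I(W_0,\tau;D)\le\mathbb E\,\mathrm{KL}(P_{D\mid W_0,\tau}\|Q)$. Tag collisions contribute at most $n^{-2}\Gamma\le1$, so fix $\tau$ with distinct tags. Let $\mathcal N$ be the set of near cells. Averaging over the far entries gives
$$\frac{P(D\mid W_0,\tau)}{Q(D)}=\mathbb E_{z'}\prod_{vw\in\mathcal N}\frac{K_{W(z'_v,z'_w)}(D_{vw})}{Q_{vw}(D_{vw})},$$
where $z'$ has roles and tags $\tau$ and independently redrawn names.

Condition on $z$, $D$ and the entries that were read, and average this ratio over the unread entries. Suppose that $z'$ agrees with $z$ exactly on $L$, which has probability at most $\exp(-\sum_{v\in L}p_{r_v})$. Under $z'$, the cells outside $\mathcal N[L]$ use distinct unread entries, so their factors average to one. Jensen's inequality therefore bounds the expected log-ratio by
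$$\mathbb E\log\sum_{L\subseteq\mathcal V}\exp\Big(\sum_{\alpha\in\mathcal N[L]}\ell_\alpha-\sum_{v\in L}p_{r_v}\Big)\le c\Delta+\max_L\Big[\kappa(\mathcal N[L])-\sum_{v\in L}p_{r_v}\Big], \tag{5}$$
where the inequality follows from Lemma A.2.

It remains to bound the maximum. For each cell $vw$, give $v$ the share $s_{r_vr_w,\,r_v}$ of the optimal allocation, or $\kappa_{vw}/2$ if $r_v=r_w$. Let $\hat p_v$ be the sum of the shares of $v$. By admissibility, the two shares of a near cell sum to its capacity. Hence $\kappa(\mathcal N[L])\le\hat p(L)$, and the maximum in (5) is at most $\sum_v(\hat p_v-p_{r_v})_+$.

Given $r_v$, the variable $\hat p_v$ is a sum of independent terms in $[0,1]$. Its mean, and hence its variance, is at most $p_{r_v}+1$. By Cauchy–Schwarz,
$$\mathbb E\sum_v(\hat p_v-p_{r_v})_+\le n+\sqrt{n(\Gamma+n)}\le c\Delta .$$
Thus $I(W_0,\tau;D)\le c\Delta$. Substituting the three bounds into (4) gives $\mathcal L(k,B)\ge\Phi(\log m)-c\Delta$. ∎

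## D Proof of Proposition 4.4

**(i)** Put $t=R/(2\kappa_A)$. Take an admissible allocation, and suppose that exactly $j$ nodes have name length below $R/2$. The cells among these nodes hold no secrets and contribute nothing to the other nodes' names. The total secret is therefore at most
$$\kappa_A\Big[\binom N2-\binom j2\Big]-(N-j)\frac R2\le\frac{\kappa_A}2\big[(N-t)^2-(j-t)^2\big]\le\frac{\kappa_A}2(N-t)_+^2 .$$
Conversely, if $t<N$, set aside $\lceil t\rceil$ nodes. Give each other node all of its cells with this set, allocate the cells inside the set to names arbitrarily, and keep the remaining cells secret. This allocation is admissible and has total secret $\kappa_A\binom{N-\lceil t\rceil}2$.

**(ii)** Rescale so that $\kappa_X=1$. For the lower bound, take $x<N$ and $y<F$ with $x+y=R$, and set aside $\lceil x\rceil$ nodes and $\lceil y\rceil$ features. Give each remaining entity its cells with those set aside. The $(N-\lceil x\rceil)(F-\lceil y\rceil)$ cells between remaining entities can then be secret.

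For the upper bound, sort the name lengths of the nodes as $p_{(1)}\le\dots\le p_{(N)}$, and put $p_{(0)}=0$. Let $x$ be the largest integer in $[0,N]$ with $p_{(x)}\le R-x$, and put $y=R-x\ge0$. Suppose that exactly $j$ features have name length below $x$.

The $xj$ cells between these features and the first $x$ nodes hold no secrets. Every other node has name length above $y-1$, and every other feature has name length at least $x$. Those names are drawn from the remaining cells, so the total secret is at most
$$NF-xj-(N-x)(y-1)-(F-j)x=(N-x)(F-y+1).$$

**(iii)** If $\sigma_{vw}>0$, then $p_v<\Gamma_v$ and $p_w<\Gamma_w$, so $p_v+p_w<R^*$. Hence $\Phi(R)=0$ for $R\ge R^*$.

Conversely, choose a cell $vw$ of positive capacity with $\Gamma_v+\Gamma_w=R^*$, and make it the only secret cell. Give $v$ and $w$ all of their other cells. Then $p_v+p_w\ge R^*-4\log2\ge R^*-3$. ∎
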